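# A Sharp Computational Threshold for Mean-Field Alpha-Divergence Variational Inference on Antiferromagnetic Two-Spin Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the best product approximation, in alpha-divergence of order $\alpha\in(0,1)$, of an antiferromagnetic two-spin model such as the hard-core or Ising model. For fixed parameters and graphs of maximum degree $\Delta\ge3$, we determine the complexity of this problem everywhere except on a critical boundary. This boundary is the tree uniqueness threshold of the model with interactions raised to the power $1-\alpha$, evaluated at the *effective degree* $\Delta/(1-\alpha)$. On one side, the monotonic alpha-divergence algorithm with unit steps converges to the global optimum from every initialization, at an exponential rate independent of the graph, and it has a deterministic polynomial-time implementation. On the other side, it is NP-hard to come within a small constant times the dimension of the optimal Rényi divergence. We obtain explicit parameter ranges in which variational inference is NP-hard although the target can be sampled in nearly linear time.

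## 1 INTRODUCTION

**Motivations.** Variational Inference (VI) replaces sampling by optimization, in the hope that optimization is cheaper. Alpha-divergences provide a family of objectives for this purpose, interpolating between the two Kullback-Leibler (KL) divergences [Minka, 2005, Li and Turner, 2016]. These objectives are not convex. Two questions follow: when does a given algorithm find the best approximation, and when it does not, could another algorithm do better? We answer both for a classical family of discrete graphical models.

**General setting.** Given an unnormalized target $p$ on a finite set and an exponential family $\{q_\eta\}$, the goal is to maximize
$$\ell_\alpha(\eta)=\sum_y q_\eta(y)^\alpha p(y)^{1-\alpha}.\tag{1}$$
The Rényi divergence between $q_\eta$ and the normalized target is $\ln\sum_yp(y)-(1-\alpha)^{-1}\ln\ell_\alpha(\eta)$.

The Monotonic Algorithm (MA) of [Daudel et al., 2023] increases $\ell_\alpha$ by repeated moment matching. [Guilmeau et al., 2025] obtain geometric rates when the target belongs to the family. [Bertholom et al., 2024] prove asymptotically exponential convergence to a local maximizer under assumptions on the iterates. [Bertholom et al., 2026] replace those assumptions by design rules and a nondegeneracy condition, and they single out discrete families as the difficult case. There, the initial value of $\ell_\alpha$ must exceed a threshold determined by the target mass of hyperplanes. For Bernoulli products, a coordinate hyperplane carries at least half of the mass, so this condition requires an initial Rényi divergence below $\ln2$ in every dimension.

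**Computational thresholds.** At $\alpha=0$, the quantity (1) is the normalizing constant of $p$. For antiferromagnetic two-spin models of degree $\Delta$, it can be approximated in polynomial time inside the uniqueness region of the $\Delta$-regular tree [Weitz, 2006, Li et al., 2013, Sinclair et al., 2014]. It is hard to approximate outside that region [Sly, 2010, Sly and Sun, 2014, Galanis et al., 2016]. At the other end, [Jain et al., 2018] solve the reverse KL mean-field problem for Ising models under Dobrushin's condition. In between, concavity of $\ln\ell_\alpha$ in the marginals of a product distribution is a form of fractional log-concavity [Anari et al., 2022], which requires control under all external fields. We know of no earlier sharp threshold for $0<\alpha<1$.

**Theoretical guarantees.** We show that VI has a threshold of its own, obtained by replacing $\Delta$ with $\Delta/(1-\alpha)$ and tempering the interaction. Below it, the MA converges globally with a non-asymptotic rate (Theorem 1). Above it, no polynomial-time algorithm finds even a rough optimum unless $\mathrm P=\mathrm{NP}$ (Theorem 2). Off the critical boundary, the MA thus succeeds for every choice of parameters at which any efficient method can succeed in the worst case.

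The threshold differs from that of sampling. For example, a uniformly random independent set of a cubic graph can be sampled approximately in nearly linear time. Finding its best product approximation in Hellinger distance is NP-hard.

## 2 FRAMEWORK

### 2.1 General setting

Fix $\alpha\in(0,1)$, an integer $\Delta\ge3$, an activity $\lambda>0$ and an interaction $b\in[0,1)$. Let $G=(V,\mathcal E)$ be a simple graph with $d$ vertices and maximum degree at most $\Delta$. The target is
$$p(y)=\lambda^{|y|}\,b^{e(y)},\qquad y\in\{0,1\}^V,\tag{2}$$
where $|y|=\sum_vy_v$, $e(y)=\sum_{uv\in\mathcal E}y_uy_v$ and $0^0=1$. A vertex is *occupied* when $y_v=1$.

The case $b=0$ is the hard-core model. On regular graphs, (2) covers every homogeneous two-spin model with a symmetric edge weight $\psi$ such that $\psi_{00}>0$ and $\psi_{00}\psi_{11}<\psi_{01}^2$. Indeed, one takes $b=\psi_{00}\psi_{11}/\psi_{01}^2$ and absorbs the remaining factors into $\lambda$. This includes the antiferromagnetic Ising model with any uniform field.

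Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\alpha,\Delta,\lambda,b)$.

### 2.2 Exponential family

We use the mean-field family
$$q_\eta(y)=\prod_{v\in V}\frac{e^{\eta_vy_v}}{1+e^{\eta_v}},\qquad \eta\in\mathbb R^V,$$
and write $g_G=\ln\ell_\alpha$. Set
$$a=b^{1-\alpha},\qquad z(t)=\lambda^{1-\alpha}e^{\alpha t},\qquad w_t(y)=\frac{z(t)^y}{(1+e^t)^\alpha}.$$
Then
$$g_G(\eta)=\ln\sum_ya^{e(y)}\prod_vw_{\eta_v}(y_v).\tag{3}$$
The geometric average $\pi_\eta\propto q_\eta^\alpha p^{1-\alpha}$ is a two-spin model with interaction $a$ and activities $z_v=z(\eta_v)$.

### 2.3 Alpha-divergence minimization algorithm

With unit steps, the MA is $\eta_{k+1}=\mathcal M(\eta_k)$, where $q_{\mathcal M(\eta)}$ has the same marginals as $\pi_\eta$. Explicitly,
$$\mathcal M(\eta)_v=\alpha\eta_v+(1-\alpha)\ln\lambda+\Lambda_v(\eta),\qquad \Lambda_v(\eta)=\ln\mathbb E\big[a^{\sum_{u\sim v}y_u}\big].\tag{4}$$
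The expectation is under the model on $G-v$ with interaction $a$ and activities $z_u$. In particular, $\Lambda_v$ does not depend on $\eta_v$.

Since $\partial_vg_G=\alpha\,[\pi_\eta(y_v=1)-q_\eta(y_v=1)]$, the fixed points of $\mathcal M$ are the critical points of $\ell_\alpha$. Monotonicity follows from Jensen's inequality, also when $b=0$:
$$g_G(\mathcal M(\eta))-g_G(\eta)\ge\alpha\,\mathbb E_{\pi_\eta}\ln\frac{q_{\mathcal M(\eta)}}{q_\eta}\ge0.\tag{5}$$

## 3 TRUNCATED ALGORITHM

The expectation in (4) is a sum of exponentially many terms. We approximate it deterministically. Let
$$f(x)=\frac{1+ax}{1+x},\qquad f(\infty)=a.$$

**Self-avoiding walk tree.** We use the following identity of [Weitz, 2006]; see [Li et al., 2013] for general two-spin models. Let $T_v$ be the tree of self-avoiding walks from $v$, where a walk may also close a cycle at its last step. Such a walk is a *pinned* leaf. It receives the value $0$ or $\infty$ by a rule that does not depend on the activities. Any other walk $\omega$, ending at $u$, receives the value
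$$X_\omega=z_u\prod_{\omega'\text{ child of }\omega}f(X_{\omega'}).\tag{6}$$
Then the value at the root is $\pi_\eta(y_v=1)/\pi_\eta(y_v=0)$. Hence
$$\Lambda_v(\eta)=\sum_{\omega\text{ child of the root}}\ln f(X_\omega).\tag{7}$$
The root has at most $\Delta$ children, none of them pinned. Other nodes have at most $\Delta-1$ children. The depth of a pinned leaf is at least the girth of $G$.

**Truncation.** Let $\Lambda_v^R$ be obtained by setting $X_\omega=0$ at the unpinned nodes of depth $R$.

> **Algorithm 1** Truncated MA
>
> Initialize $\eta_v\leftarrow\ln\lambda$ for all $v$.
>
> Repeat $T$ times, in parallel over $v$: $\ \eta_v\leftarrow\alpha\eta_v+(1-\alpha)\ln\lambda+\Lambda_v^R(\eta)$.
>
> Return $\eta$.

## 4 CONVERGENCE GUARANTEES AND HARDNESS

### 4.1 Assumptions

Define the effective degree and the associated tree recursion by
$$D=\frac{\Delta}{1-\alpha},\qquad W=D-1,\qquad F(x)=\lambda f(x)^W.$$
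The decreasing map $F$ has a unique fixed point $\hat x>0$. Put
$$h(x)=-\frac{xf'(x)}{f(x)}=\frac{(1-a)x}{(1+x)(1+ax)},\qquad \tau=|F'(\hat x)|=Wh(\hat x).$$
The two regimes are:

**(A1)** $\tau<1$.

**(A2)** $\tau>1$.

When $D$ is an integer, (A1) is the strict uniqueness condition on the $D$-regular tree for activity $\lambda$ and interaction $a$. For general $D$, the map $F$ is a fractional belief propagation recursion in the sense of [Wiegerinck and Heskes, 2002].

### 4.2 Main theorems

**Theorem 1.** *Assume* (A1) *and let $\rho=\sqrt{\alpha+(1-\alpha)\tau}<1$. For every graph of maximum degree at most $\Delta$, the following assertions hold.*

*(i) The function $\ell_\alpha$ has exactly one critical point $\eta_\star$, which is its global maximizer.*

*(ii) For every $\eta_0\in\mathbb R^V$, there is $k_0\le C\ln(2+\|\eta_0\|_\infty)$ such that the MA with unit steps satisfies*
$$\|\eta_k-\eta_\star\|_\infty\le C\rho^{\,k-k_0},\qquad k\ge k_0.$$

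*(iii) For $\varepsilon\in(0,1/2)$, Algorithm 1 with $R=T=\lceil C\ln(1/\varepsilon)\rceil$ returns $\eta$ with $\|\eta-\eta_\star\|_\infty\le\varepsilon$, in $d\,\varepsilon^{-O(1)}$ operations. The value $\max\ln\ell_\alpha$ can be computed to additive error $\varepsilon$ in $(d/\varepsilon)^{O(1)}$ operations.*

**Theorem 2.** *Assume* (A2)*. There is $c>0$ such that each of the following tasks is NP-hard, given a $\Delta$-regular graph on $d$ vertices.*

*(i) Estimate $\max\ln\ell_\alpha$ to additive error $cd$.*

*(ii) Find $\eta$ such that $\ln\ell_\alpha(\eta)\ge\max\ln\ell_\alpha-cd$.*

The graph is the only input in Theorem 2. All vertices have the same activity and all edges have the same interaction.

### 4.3 Proof outline and key insights

The effective degree has a simple origin. In (6), a node receives $\Delta-1$ messages from its children. Its activity also depends on the variational parameter, which by (4) is a geometrically weighted sum of earlier messages. Their total weight is $\Delta(\alpha+\alpha^2+\cdots)=\alpha D$. The branching number is therefore $\Delta-1+\alpha D=D-1$. Appendix A combines this observation with the potential function of [Li et al., 2013] to show that the MA is a contraction.

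For Theorem 2 we follow the general plan of [Sly, 2010, Sly and Sun, 2014], in which the two phases of a bipartite gadget encode a binary variable. Their analysis concerns one fixed Gibbs measure. Here the optimizer chooses a field at every vertex and adapts these fields to the connections between gadgets. This raises two questions.

**(Q1)** How can one control *all* near-optimal parameters of a gadget, with an error that does not grow with its size?

**(Q2)** Why do the effects of different connections add up?

For (Q1), we take a highly symmetric gadget and sort the parameters over its symmetries, using an inequality of [Ruozzi, 2012]. On every cover of the gadget, each edge that deviates from the two phases then costs a fixed amount, with no additive error (Proposition 1).

For (Q2), we connect vertices through long chains of gadgets. Every useful chain contains a gadget in a pure phase, and the sum (3) almost factorizes across that gadget. The VI problem thus reduces to a discrete problem about edge orientations (Proposition 2), which we show to be NP-hard.

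## 5 EXAMPLES

### 5.1 Hard-core and Ising models

For $b=0$ we have $h(x)=x/(1+x)$. The threshold is
$$\lambda_\alpha=\frac{(D-1)^{D-1}}{(D-2)^D},$$
with (A1) below it and (A2) above it.

The Ising model $p\propto\exp(-\beta\sum_{uv}\sigma_u\sigma_v)$ on a $\Delta$-regular graph, with $\sigma=2y-1$ and $\beta>0$, corresponds to $b=e^{-4\beta}$ and $\lambda=b^{-\Delta/2}$. Then $\hat x=a^{-1/2}$ and $\tau=(D-1)\tanh((1-\alpha)\beta)$. The threshold is
$$\beta_\alpha=\frac{D}{2\Delta}\ln\frac{D}{D-2}.$$

Both thresholds decrease strictly with $\alpha$. Their values $\lambda_0$ and $\beta_0$ at $\alpha=0$ are the classical ones. For $\Delta=3$:

| $\alpha$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $\to1$ |
|---|---|---|---|---|---|
| $\lambda_\alpha$ | 4 | 1.688 | 0.763 | 0.285 | 0 |
| $\beta_\alpha$ | 0.549 | 0.462 | 0.405 | 0.365 | 1/3 |

Below $\lambda_0$ or $\beta_0$, the normalizing constant has a deterministic fully polynomial approximation scheme [Weitz, 2006, Sinclair et al., 2014]. The Gibbs sampler also mixes in $O(d\ln d)$ steps [Chen et al., 2021]. Theorem 2 therefore gives the following separation.

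**Corollary 1.** *Let $\alpha\in(0,1)$ and $\Delta\ge3$. On $\Delta$-regular graphs, consider the hard-core model with $\lambda_\alpha<\lambda<\lambda_0$, or the zero-field antiferromagnetic Ising model with $\beta_\alpha<\beta<\beta_0$. Approximate sampling and approximate normalization take polynomial time, while both tasks of Theorem 2 are NP-hard.*

The example in the introduction is $\Delta=3$, $\lambda=1$, $\alpha=1/2$.

### 5.2 Practical considerations

The order $\alpha$ is usually chosen for its statistical effect. In the two examples above it also decides tractability, and the mass-covering end (small $\alpha$) is the easier one.

Theorem 2 is a worst-case statement, and its constant $c$ is not explicit. Our bound on the running time of Algorithm 1 deteriorates as $\tau\to1$. We do not treat the critical case $\tau=1$, ferromagnetic or non-binary models, or variational families richer than products.

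# Supplementary Materials

Throughout, we set
$$J=[\ln\lambda+D\ln f(\lambda),\ \ln\lambda].$$
If all $\eta_v\le\ln\lambda$, then all activities are at most $\lambda$, and (6)–(7) give
$$\Delta\ln f(\lambda)\le\Lambda_v\le0.\tag{8}$$
The same holds for $\Lambda_v^R$. Hence both the exact and the truncated updates preserve $J^V$.

## A PROOF OF THEOREM 1

### A.1 A contraction inequality

On the interval $I=\{u\in\mathbb R:a\le e^u\le1\}$, define
$$\chi(u)=\frac{1+a-e^u-ae^{-u}}{1-a},\qquad \mathsf d(u,u')=\Big|\int_u^{u'}\chi^{-1/2}\Big|,\qquad\Theta(u)=\ln f(\lambda e^{Wu}).$$
The function $\chi$ is concave, and $\chi(\ln f(x))=h(x)\le1$. Its zeros are simple and lie at the endpoints of $I$. Thus $\mathsf d$ is finite and continuous, and $\mathsf d(u,u')\ge|u-u'|$.

The next lemma is a version, for real weights, of the estimates of [Li et al., 2013].

**Lemma 1.** *For points of $I$ and weights $\theta_j\ge0$ summing to one,*
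$$\mathsf d\Big(\sum_j\theta_ju_j,\sum_j\theta_ju_j'\Big)^2\le\sum_j\theta_j\,\mathsf d(u_j,u_j')^2.$$
*Under* (A1)*, we also have $\mathsf d(\Theta(u),\Theta(u'))^2\le\tau\,\mathsf d(u,u')^2$.*

*Proof.* By continuity, we may take all points in the interior of $I$. Move each $u_j$ to $u_j'$ in unit time at constant $\mathsf d$-speed, and let $\bar u=\sum_j\theta_ju_j$. The Cauchy-Schwarz inequality and the concavity of $\chi$ give
$$\dot{\bar u}^2\le\Big(\sum_j\theta_j\chi(u_j)\Big)\sum_j\theta_j\frac{\dot u_j^2}{\chi(u_j)}\le\chi(\bar u)\sum_j\theta_j\frac{\dot u_j^2}{\chi(u_j)}.$$
This proves the first claim.

At $u=\ln f(x)$, the squared stretching factor of $\Theta$ is
$$\frac{\Theta'(u)^2\chi(u)}{\chi(\Theta(u))}=W^2h(x)h(F(x)).$$
This vanishes as $x\to0$ and as $x\to\infty$. We show that its maximum is at most $\tau$. Let
$$\vartheta(x)=\frac{xh'(x)}{h(x)}=1-\frac x{1+x}-\frac{ax}{1+ax}.$$
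Both $\vartheta$ and $\vartheta/h=(1/x-ax)/(1-a)$ are strictly decreasing. The derivative of $h(x)h(F(x))$ has the sign of the strictly decreasing function $\vartheta(x)/h(x)-W\vartheta(F(x))$. The maximizer $x_*$ is the zero of this function, whose value at $\hat x$ is $(1-\tau)\vartheta(\hat x)/h(\hat x)$. There are three cases.

- If $\vartheta(\hat x)=0$, then $x_*=\hat x$ and the maximum is $\tau^2$.
- If $\vartheta(\hat x)>0$, then $F(x_*)<\hat x<x_*$. Hence $\vartheta(F(x_*))>\max(0,\vartheta(x_*))$, and $h$ increases on $(0,\hat x]$.
- If $\vartheta(\hat x)<0$, then $x_*<\hat x<F(x_*)$. Hence $\vartheta(F(x_*))<\min(0,\vartheta(x_*))$, and $h$ decreases on $[\hat x,\infty)$.

In the last two cases, $Wh(x_*)=\vartheta(x_*)/\vartheta(F(x_*))<1$ and $Wh(F(x_*))\le Wh(\hat x)=\tau$. □

### A.2 Convergence results

**Step 1: the MA contracts $J^V$.** Write $\eta_v=\ln\lambda+Du_v$, so that $u_v\in[\ln f(\lambda),0]$ and $z_v=\lambda e^{\alpha Du_v}$. Set $\mathsf d_\infty(\eta,\eta')=\max_v\mathsf d(u_v,u_v')$.

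In any of the trees of Section 3, let $U_\omega=\ln f(X_\omega)$. For an unpinned non-root node ending at $v$, equation (6) reads
$$U_\omega=\Theta\Big(\frac{\alpha D\,u_v+\sum_{\omega'}U_{\omega'}}{W}\Big).\tag{9}$$
We pad the sum with zeros to exactly $\Delta-1$ terms. Since $\alpha D+\Delta-1=W$, the argument of $\Theta$ is a convex combination.

Pinned leaves do not depend on $\eta$. When $a=0$, the same is true of a node with a child pinned to $\infty$, for which $U_\omega=0$. At all other nodes Lemma 1 applies. By induction from the leaves,
$$\mathsf d(U_\omega(\eta),U_\omega(\eta'))^2\le\tau\,\mathsf d_\infty(\eta,\eta')^2.$$
In the same coordinates, (4) becomes
$$u_v\ \longmapsto\ \alpha u_v+\frac{1-\alpha}{\Delta}\sum_{\omega\text{ child of the root}}U_\omega,$$
which is again a convex combination after padding. Lemma 1 yields
$$\mathsf d_\infty(\mathcal M(\eta),\mathcal M(\eta'))\le\rho\,\mathsf d_\infty(\eta,\eta').$$
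So $\mathcal M$ has a unique fixed point $\eta_\star$ in $J^V$. Since $J^V$ has $\mathsf d_\infty$-diameter at most $C$, orbits starting there satisfy $\|\eta_k-\eta_\star\|_\infty\le C\rho^k$.

**Step 2: every orbit enters $J^V$.** Let $\zeta_k=\eta_k-\ln\lambda$, so that $\zeta_{k+1}=\alpha\zeta_k+\Lambda(\eta_k)$. Isolated vertices decouple and converge at rate $\alpha<\rho$, so we discard them.

We have $-\Delta\ln(1+\max_uz_u)\le\Lambda_v\le0$. By induction,
$$-D\ln(1+\lambda)-(1+\Delta k)\alpha^k\|\zeta_0\|_\infty\le\zeta_{k,v}\le\alpha^k\|\zeta_0\|_\infty.$$
Thus $\|\zeta_k\|_\infty\le C$ for all $k\ge C\ln(2+\|\eta_0\|_\infty)$.

From then on, the activities lie in a fixed compact subset of $(0,\infty)$. In the model on $G-v$, a given neighbor of $v$ is occupied with probability at least $c$, because its own neighbors are all empty with probability bounded below. Hence $\Lambda_v\le-c$.

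After a bounded number of further steps, $\zeta_{k,v}\le-c$ for all $v$ and all later $k$. Then $\Lambda_v\ge\Delta\ln f(\lambda e^{-\alpha c})>\Delta\ln f(\lambda)$, and another bounded number of steps brings the orbit into $J^V$. This proves (ii).

Every orbit converges to $\eta_\star$, so there is no other fixed point. By (5), $g_G(\eta_\star)\ge g_G(\eta_0)$ for every $\eta_0$. This proves (i).

**Step 3: truncation.** On $J^V$, truncation changes the values $U_\omega$ at depth $R$ by at most $C$ in the distance $\mathsf d$. By (9) and Lemma 1, it changes those at depth one by at most $C\tau^{R/2}$. By Step 1, the output of Algorithm 1 therefore satisfies
$$\mathsf d_\infty(\eta,\eta_\star)\le C\rho^T+\frac{C\tau^{R/2}}{1-\rho}.$$
Its cost is $O(dT\Delta^R)$. Rounding errors are damped in the same way as truncation errors.

For the optimal value, note that $|\partial_vg_G|\le1$, so it suffices to evaluate $g_G$ at a point of $J^V$ within $\varepsilon/(2d)$ of $\eta_\star$. Enumerate the vertices as $v_1,\dots,v_d$. Then
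$$\sum_ya^{e(y)}\prod_vz_v^{y_v}=\prod_i(1+O_i),$$
where $O_i$ is the odds of occupation of $v_i$ in $G-\{v_1,\dots,v_{i-1}\}$. The truncation estimate applies to each of these subgraphs, and depth $O(\ln(d/\varepsilon))$ suffices. This proves (iii). □

## B PROOF OF THEOREM 2

We assume (A2) throughout. Formula (3) also defines $g_G$ for multigraphs.

### B.1 Preliminary technical lemmas

**Lemma 2.** *Let $G$ be a simple graph of maximum degree at most $\Delta$. As a function of $\eta_v$ alone, $g_G$ increases up to $\ln\lambda+\Lambda_v/(1-\alpha)$ and decreases afterwards. Projecting all coordinates onto $J$ does not decrease $g_G$.*

*Proof.* The derivative $\partial_vg_G$ has the sign of $\mathcal M(\eta)_v-\eta_v$, which gives the first claim by (4). Since $\Lambda_v\le0$, we may lower the coordinates exceeding $\ln\lambda$ one at a time. By (8), we may then raise those below $\min J$. □

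An *$M$-cover* of a multigraph $H$ has $M$ copies of each vertex, and replaces each edge $uv$ by a perfect matching between the copies of $u$ and those of $v$.

A nonnegative function $P$ on a Boolean cube is *log-supermodular* if $P(y)P(y')\le P(y\wedge y')P(y\vee y')$. We use two results of [Ruozzi, 2012].

**(R1)** Let $P$ be log-supermodular on $(\{0,1\}^V)^M$ and let $P_1,\dots,P_M\ge0$. Suppose that $P(y^1,\dots,y^M)\le\prod_iP_i(y^{(i)})$ everywhere, where $y^{(i)}_v$ is the $i$-th largest of $y_v^1,\dots,y_v^M$. Then $\sum P\le\prod_i\sum P_i$.

**(R2)** The log-partition function of a binary pairwise model with log-supermodular factors is at least its Bethe functional, evaluated at any locally consistent family of marginals.

On a bipartite graph, our factors become log-supermodular after replacing $y_v$ by $1-y_v$ on one side.

**Lemma 3.** *Let $H$ be a bipartite multigraph with sides $V_1,V_2$, and let $\eta$ be a parameter on an $M$-cover $\tilde H$. Form $\eta^{(1)},\dots,\eta^{(M)}$ by sorting the values at the copies of each vertex, decreasingly on $V_1$ and increasingly on $V_2$. Then*
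$$g_{\tilde H}(\eta)\le\sum_{i=1}^Mg_H(\eta^{(i)}).$$

*Proof.* Sort the spins at the copies of each vertex in the same directions. By the rearrangement inequality, this does not decrease $\sum_i\eta_v^iy_v^i$ at any vertex. It also minimizes the number of doubly occupied edges above each edge of $H$. The summand of (3) on $\tilde H$ is therefore at most the product of the $M$ sorted summands on $H$. Flip the spins on $V_2$ and apply (R1). □

### B.2 The gadget and its two phases

Let $\Gamma=\langle s_1,\dots,s_\Delta\mid s_i^2=1\rangle$. Let $\Gamma_n$ be its quotient by the intersection of the kernels of all homomorphisms into the symmetric group on $n$ letters. This is a finite group. We denote its Cayley graph by $H_n$. For large $n$, it has the following properties.

- It is connected, simple, $\Delta$-regular and bipartite. Its girth tends to infinity, because $\Gamma$ is residually finite.
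- Left multiplications and permutations of the generators act transitively on its directed edges.
- The even elements of $\Gamma_n$ act simply transitively on each of the two sides $V_1,V_2$. We write $N=N_n$ for the size of a side.
- It covers every connected, properly $\Delta$-edge-colored, $\Delta$-regular multigraph with at most $n$ vertices, because the color classes define an action of $\Gamma$.

Let $\Phi_n=\max g_{H_n}$. Write $g_n(s,t)$ for the value of $g_{H_n}$ at the parameter equal to $s$ on $V_1$ and to $t$ on $V_2$. With $\mathrm{Ent}$ the Shannon entropy, define
$$\begin{aligned}B(s,t)=\max_r\Big\{&\Delta\big[\mathrm{Ent}(r)+r(1,1)\ln a\big]-(\Delta-1)\big[\mathrm{Ent}(r_1)+\mathrm{Ent}(r_2)\big]\\&+\mathbb E_{r_1}\ln w_s+\mathbb E_{r_2}\ln w_t\Big\}.\end{aligned}\tag{10}$$
Here $r$ ranges over the probabilities on $\{0,1\}^2$, with marginals $r_1,r_2$. If $a=0$, we require $r(1,1)=0$.

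**Lemma 4.** *The functions $g_n/N$ converge to $B$ locally uniformly.*

*Proof.* Taking the same marginal $r$ on every edge in (R2) gives $g_n\ge NB$.

For the converse, fix $(s,t)$ and join two sets of $m$ vertices by $\Delta$ independent uniform perfect matchings. We use the standard first-moment count [Vontobel, 2013]. Up to polynomial factors, there are $e^{m(\mathrm{Ent}(r_1)+\mathrm{Ent}(r_2))}$ configurations with empirical laws $r_1,r_2$ on the two sides. Given one of them, a matching has empirical edge law $r$ with probability $e^{m(\mathrm{Ent}(r)-\mathrm{Ent}(r_1)-\mathrm{Ent}(r_2))}$, again up to polynomial factors. The expectation of the sum in (3) is thus at most $e^{mB(s,t)+o(m)}$.

Hence some connected component $K$ of some realization, with $m'$ vertices per side, satisfies $g_K(s,t)/m'\le B(s,t)+o(1)$ as $m\to\infty$. For $n\ge2m$, the graph $H_n$ covers $K$, and Lemma 3 gives $g_n(s,t)/N\le g_K(s,t)/m'$.

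This proves pointwise convergence. The functions $g_n/N$ are uniformly Lipschitz, so the convergence is locally uniform. □

**Lemma 5.** *The map $F\circ F$ has exactly three fixed points $x^-<\hat x<x^+$, and $F(x^\pm)=x^\mp$. Define*
$$t^\pm=\ln\lambda+D\ln f(x^\mp),\qquad\xi^\pm(y)=\frac{(x^\pm)^y}{\sqrt{1+x^++x^-+ax^+x^-}}.$$
*The maximum $\phi$ of $B$ over $\mathbb R^2$ is attained exactly at $(t^+,t^-)$ and $(t^-,t^+)$. At the first point, the maximizer in (10) is $r(y,y')=\xi^+(y)\,a^{yy'}\xi^-(y')$.*

*Proof.* Since $W>1$, the map $x\mapsto x^W$ has negative Schwarzian derivative. As $f$ is a Möbius map, so do $F$ and $F\circ F$. Equivalently, $((F\circ F)')^{-1/2}$ is strictly convex. The derivative of $F\circ F$ therefore equals one at most twice, and there are at most three fixed points.

By Lemmas 2 and 4, $B$ attains its maximum. Let $(s,t,r)$ be jointly optimal. Optimality in $s$ and $t$ makes them the log-odds of $r_1$ and $r_2$. Eliminating them shows that $r$ maximizes
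$$\Xi(r)=D\big[\mathrm{Ent}(r)+r(1,1)\ln a\big]-W\big[\mathrm{Ent}(r_1)+\mathrm{Ent}(r_2)\big]+\big(r_1(1)+r_2(1)\big)\ln\lambda.$$
The marginals are nondegenerate and the entropy has infinite slope at zero, so $r$ charges every allowed state. The first-order conditions give $r(y,y')\propto a^{yy'}x^yx'^{y'}$, with $x^D=\lambda e^{Ws}$ and $e^s=xf(x')$, and symmetrically for $x'$. Hence $x=F(x')$ and $x'=F(x)$.

It remains to exclude $x=x'=\hat x$. In that case let $\bar y,\bar y'$ be the standardized spins. Their correlation is $-\theta$, where $\theta=h(\hat x)$. Multiply $r$ by $1+\epsilon(\bar y-\bar y')$. The marginals are then multiplied by $1+\epsilon(1+\theta)\bar y$ and $1-\epsilon(1+\theta)\bar y'$. The second-order variation of $\Xi$ is
$$\epsilon^2\big[-D(1+\theta)+W(1+\theta)^2\big]=\epsilon^2(1+\theta)(\tau-1)>0,$$
contradicting maximality. Thus $\{x,x'\}$ is the unique two-cycle of $F$, and both orders are optimal by symmetry. □

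The points $t^-<t^+$ lie in the interior of $J$. With $z^\pm=z(t^\pm)$, we have
$$z^\pm=\lambda f(x^\mp)^{\alpha D},\qquad x^\pm=z^\pm f(x^\mp)^{\Delta-1},\qquad e^{t^\pm}=x^\pm f(x^\mp).\tag{11}$$

**Lemma 6.** *For every $\delta>0$, there are $R$ and $\varepsilon>0$ with the following property. Run (6) on the complete $(\Delta-1)$-ary tree of depth $R$, with arbitrary leaf values in $[0,\infty]$ and parameters in $[t^--\varepsilon,t^++\varepsilon]$ at the other nodes. Then the root value lies in $[x^--\delta,x^++\delta]$.*

*Proof.* First take $\varepsilon=0$. If the values at one level lie in $[\underline x,\overline x]$, those at the level above lie in
$$[z^-f(\overline x)^{\Delta-1},\ z^+f(\underline x)^{\Delta-1}].$$
Starting from $[0,\infty]$, these intervals decrease to an invariant interval $[\underline x,\overline x]$ containing $[x^-,x^+]$. By (11), $\overline x\le F(\underline x)$ and $\underline x\ge F(\overline x)$. Hence $\overline x\le F(F(\overline x))$.

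The map $F\circ F$ is bounded and $x^+$ is its largest fixed point. So $\overline x=x^+$, and then $\underline x=x^-$. Choose $R$ large and conclude by continuity in $\varepsilon$. □

### B.3 Stability of the phases

For small $\varepsilon$, a vertex has *type* $\pm$ if $|\eta_v-t^\pm|\le\varepsilon$. It is *deviant* if it has neither type. An edge is *$\varepsilon$-bad* unless its endpoints have opposite types.

**Proposition 1.** *There is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, there is $c(\varepsilon)>0$ with the following property. For all large $n$, every $M$-cover $\tilde H$ of $H_n$ and every $J$-valued parameter $\eta$ satisfy*
$$g_{\tilde H}(\eta)\le M\Phi_n-c(\varepsilon)\,\#\{\varepsilon\text{-bad edges}\}.$$
*Moreover, $\Phi_n/N\to\phi$.*

*Proof.* **Step 1: deviant vertices are costly.** Let $\eta$ be a $J$-valued parameter on $H_n$. Apply Lemma 3 to $N$ disjoint copies of $H_n$, carrying the translates of $\eta$ by the even elements of $\Gamma_n$. This gives
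$$g_{H_n}(\eta)\le\frac1N\sum_{i=1}^Ng_n(s_i,t_i),$$
where $(s_i)$ and $(t_i)$ are the sorted values of $\eta$ on the two sides. In particular $\Phi_n=\max_{J^2}g_n$, so $\Phi_n/N\to\phi$.

By Lemmas 4 and 5, there is $c_1=c_1(\varepsilon)>0$ such that, for large $n$, $g_n(s,t)\le\Phi_n-2c_1N$ on $J^2$ whenever $s$ or $t$ is a deviant value. Thus $g_{H_n}(\eta)\le\Phi_n-c_1\#\{\text{deviant vertices}\}$.

Sorting preserves the total number of deviant values. Another application of Lemma 3 therefore gives, on every $M$-cover,
$$g_{\tilde H}(\eta)\le M\Phi_n-c_1\#\{\text{deviant vertices}\}.\tag{12}$$

**Step 2: bad edges produce deviant vertices.** Suppose that adjacent vertices $u,v$ both have type $+$, and that there is no deviant vertex within distance $R+2$ of $u$. For large $n$, the tree $T_u$ has no pinned node up to depth $R+2$.

By Lemma 6, its values at depths one and two lie in $[x^--o(1),x^++o(1)]$, where $o(1)$ refers to large $R$ and small $\varepsilon$. By (11), the value of the child $v$ is at least
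$$z^+f(x^+)^{\Delta-1}-o(1)=x^-z^+/z^--o(1).$$
Since $z^+>z^-$, equation (7) gives $\Lambda_u\le\Delta\ln f(x^-)-c$.

We can therefore fix $R$ and $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$, the optimal value of $\eta_u$ in Lemma 2 is at most $t^+-2\varepsilon_0$. We also require the intervals $[t^\pm-2\varepsilon_0,t^\pm+2\varepsilon_0]$ to be disjoint and contained in $J$. Moving $\eta_u$ to $t^+-2\varepsilon_0$ then makes $u$ deviant without decreasing $g_{\tilde H}$.

If both endpoints have type $-$, the value of the child $v$ is at most $x^+z^-/z^++o(1)$. The same argument allows us to move $\eta_u$ to $t^-+2\varepsilon_0$.

**Step 3: counting.** Since the degree is bounded, we can select a fixed fraction of the bad edges, at mutual distances greater than $2R+6$. Near each selected edge, either there is already a deviant vertex or Step 2 creates one. These neighborhoods are disjoint, so the modifications do not interfere. Apply (12) to the modified parameter. □

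A *block* is a copy of $H_n$ with one edge $uv$ removed. We call $u,v$ its *terminals*. A block is connected, since a regular bipartite graph of degree at least two has no bridge. It has an automorphism exchanging its terminals.

A block is *$\varepsilon$-clean* if it has no $\varepsilon$-bad edge. One side then has type $+$ and the other has type $-$.

Let $\mathcal T_\eta(y,y')$ be the sum in (3) over the configurations of the block with $(y_u,y_v)=(y,y')$.

**Lemma 7.** *For every $\delta>0$, if $\varepsilon$ is small enough and $n$ large enough, then every $\varepsilon$-clean block with $u$ of type $+$ satisfies*
$$\big|\ln\mathcal T_\eta(y,y')-g_{H_n}(\eta)-\ln\big(\xi^+(y)\xi^-(y')\big)\big|\le\delta,\qquad y,y'\in\{0,1\}.\tag{13}$$

*Proof.* Consider any sequence of such blocks with $n\to\infty$ and $\varepsilon\to0$. We may assume that $u\in V_1$.

We first show that the odds of $y_u$ in the model on $H_n$ tend to $e^{t^+}$. The functions
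$$g_n(s,t)/N+\alpha\ln(1+e^s)+\alpha\ln(1+e^t)$$
are convex. Their derivative in $s$ is $\alpha$ times the occupation probability of any vertex of $V_1$. Their limit lies below $\phi+\alpha\ln(1+e^s)+\alpha\ln(1+e^t)$ and touches this smooth function at $(t^+,t^-)$. It is therefore differentiable there, with the same gradient.

By [Rockafellar, 1970, Theorem 24.5], the odds of $y_u$ tend to $e^{t^+}$ for both parameters $(t^+\pm\varepsilon,t^-\mp\varepsilon)$. By the FKG inequality, these odds increase with the parameters on $V_1$ and decrease with those on $V_2$. The same limit thus holds for $\eta$.

Now condition on the spins at distance at least $R$ from $\{u,v\}$, where $R\to\infty$ slowly. In the block, $y_u$ and $y_v$ become independent. By Lemma 6, their odds $X_u,X_v$ lie in $[x^--o(1),x^++o(1)]$. In $H_n$, the conditional odds of $y_u$ are
$$X_uf(X_v)\le x^+f(x^-)+o(1)=e^{t^+}+o(1).$$
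The average conditional probability of occupation tends to this upper bound. It follows that $(X_u,X_v)\to(x^+,x^-)$ in probability under the model on $H_n$.

The same holds under the model on the block. Indeed, the relative density of the two laws of the conditioning spins is proportional to
$$\frac{(1+X_u)(1+X_v)}{1+X_u+X_v+aX_uX_v}\in[1,C].$$
So the law of $(y_u,y_v)$ in the block tends to the product law with odds $(x^+,x^-)$. This gives (13), because $\sum\mathcal T_\eta(y,y')a^{yy'}=e^{g_{H_n}(\eta)}$ and $\sum\xi^+(y)a^{yy'}\xi^-(y')=1$. □

Call a block *optimal* if its parameter is a $J$-valued maximizer of $g_{H_n}$. By Proposition 1 with $M=1$, optimal blocks are $\varepsilon$-clean for any fixed $\varepsilon$ once $n$ is large. They therefore satisfy (13) with $g_{H_n}(\eta)=\Phi_n$ and an error $\delta_n\to0$. Either terminal can be chosen to have type $+$.

### B.4 From variational inference to orientations

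Let $K$ be a loopless $\Delta$-regular multigraph on $m$ vertices. Replace each edge by a *wire* of $2L+1$ blocks in series. Consecutive blocks are joined by an edge between terminals, and the two free terminals are joined to the endpoints of the original edge. The resulting graph $K[n,L]$ is simple and $\Delta$-regular.

For an orientation $O$ of $K$, let $\mathrm{in}(v)$ denote the indegree of $v$. Given numbers $\kappa_0,\dots,\kappa_\Delta$, set
$$\mathrm{cost}(O)=\sum_v\kappa_{\mathrm{in}(v)}.$$
A vertex is *mixed* if $0<\mathrm{in}(v)<\Delta$.

**Proposition 2.** *There are $\kappa_0=\kappa_\Delta=0$ and $\kappa_1,\dots,\kappa_{\Delta-1}>0$ with the following property. For every $\delta>0$, there are $n$, $L$ and $\Omega\in\mathbb R$ such that, for every $K$, the graph $G=K[n,L]$ satisfies both assertions below.*

*(i) For every orientation $O$, we have $\max g_G\ge(\Omega-\delta)m-\mathrm{cost}(O)$.*

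*(ii) From any $\eta$, one can compute in polynomial time an orientation $O$ with $g_G(\eta)\le(\Omega+\delta)m-\mathrm{cost}(O)$.*

*Proof.* **Step 1: stars.** A *star* consists of a central vertex and $\Delta$ arms. Each arm is a chain of blocks, possibly empty, followed by a pendant vertex that carries the fixed weight $\xi^+$ or $\xi^-$ in place of $w_t$.

The *value* of a star is the maximum of (3) over $J$-valued parameters, minus $\Phi_n$ times its number of blocks. Let $\Psi_n(L,j)$ be this value when every arm has $L$ blocks and exactly $j$ arms end with $\xi^+$. For $L=0$ it does not depend on $n$, and we write $\Psi(0,j)$.

Insert an optimal block just before a pendant vertex, with the terminal of the same sign facing the center. By (13),
$$\text{lengthening an arm by one block lowers the value by at most }\delta_n.\tag{14}$$

We also claim that
$$\Psi(0,0)+\Psi(0,\Delta)\ge\phi.\tag{15}$$
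Let $r$ be the maximizer of Lemma 5 and put $\bar\xi^\pm(y)=\sum_{y'}a^{yy'}\xi^\pm(y')$. Then $r_1=\xi^+\bar\xi^-$ and $r_2=\xi^-\bar\xi^+$. Substitution in (10) gives
$$\phi=\Big[\mathrm{Ent}(r_1)+\mathbb E_{r_1}\ln\big(w_{t^+}(\bar\xi^-)^\Delta\big)\Big]+\Big[\mathrm{Ent}(r_2)+\mathbb E_{r_2}\ln\big(w_{t^-}(\bar\xi^+)^\Delta\big)\Big].$$
By the Gibbs variational inequality, the two brackets are at most $\Psi(0,0)$ and $\Psi(0,\Delta)$.

**Step 2: from an orientation to a parameter.** Given $O$, make the middle block of each wire optimal, with its $+$ terminal facing the head of the edge. By (13), the sum (3) factorizes over the stars centered at the vertices of $K$, up to a factor $e^{\pm\delta_n}$ per wire. Choosing the best parameters in each star gives $\eta$ with
$$g_G(\eta)\ge\frac{\Delta m}2\big[(2L+1)\Phi_n-\delta_n\big]+\sum_v\Psi_n(L,\mathrm{in}(v)).\tag{16}$$

For large $n$, the star of each mixed vertex contains an $\varepsilon_0$-bad edge. Otherwise types would alternate along its paths. All paths from the center to the middle blocks have odd length, so the terminals facing the center would all have the same type.

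**Step 3: mixed vertices have positive cost.** Take $K=H_n$. Then $K[n,L]$ is a cover of $H_n$ with $1+(2L+1)\Delta N$ sheets. To see this, use transitivity on directed edges to identify each block of the wire on an edge $e$ with $H_n-e$.

Orient the complete bipartite graph $K_{\Delta,\Delta}$ so that $j$ left vertices are sources and the other left vertices are sinks. Every right vertex then has indegree $j$. Lift this orientation to $H_n$. Comparing (16) with Proposition 1 and dividing by $N$, we obtain
$$\Psi_n(L,j)+\frac j\Delta\Psi_n(L,0)+\Big(1-\frac j\Delta\Big)\Psi_n(L,\Delta)\le\frac{\Phi_n}N+\Delta\delta_n-c(\varepsilon_0)\mathbb 1_{\{0<j<\Delta\}}.\tag{17}$$

By (14) and (17), the sequence $\Psi_n(L,j)$ is bounded for each $L$. Pass to a subsequence of $n$ along which it converges to some $\Psi(L,j)$, for all $L$ and $j$. These limits are nondecreasing in $L$ by (14), and bounded uniformly in $L$ by (17). Let $\Psi(j)=\lim_L\Psi(L,j)$ and define
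$$\kappa_j=\Big(1-\frac j\Delta\Big)\Psi(0)+\frac j\Delta\Psi(\Delta)-\Psi(j).$$
Then $\kappa_0=\kappa_\Delta=0$. Equations (15) and (17) give $\kappa_j\ge c(\varepsilon_0)$ for $0<j<\Delta$.

The mean indegree of any orientation is $\Delta/2$. Hence, for every $K$,
$$\sum_v\Psi(\mathrm{in}(v))=\frac m2\big(\Psi(0)+\Psi(\Delta)\big)-\mathrm{cost}(O).\tag{18}$$

**Step 4: choice of the constants.** Put $\delta'=\delta/(\Delta+3)$. Choose $\varepsilon\le\varepsilon_0$ so that Lemma 7 holds with error $\delta'$. Next choose $L$ so large that $\Psi(L,j)\ge\Psi(j)-\delta'$ for all $j$, and
$$\max(1,\lambda)^2e^{-(2L+1)c(\varepsilon/2)/2}\le\min_{y,y'}\xi^+(y)\xi^-(y').\tag{19}$$
Finally, take $n$ in the subsequence so large that the preceding results apply and:

- $\delta_n\le c(\varepsilon/2)/2$ and $2L\Delta\delta_n\le\delta'$;
- $\Psi_n(L,j)$ and $\Psi_n(2L,j)$ are within $\delta'$ of their limits, for all $j$.

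Set $\Omega=\frac\Delta2(2L+1)\Phi_n+\frac12(\Psi(0)+\Psi(\Delta))$. Assertion (i) follows from (16) and (18).

**Step 5: from a parameter to an orientation.** By Lemma 2, we may assume that $\eta$ is $J$-valued. The projection does not affect cleanliness.

Using rational thresholds, test each block so that every $\varepsilon/2$-clean block is accepted and every accepted block is $\varepsilon$-clean. In each wire with an accepted block, select one, and orient the edge towards its $+$ terminal. Orient the remaining edges arbitrarily.

Consider a wire with no accepted block. Joining its two free terminals gives a $(2L+1)$-cover of $H_n$ with at least $2L+1$ edges that are $\varepsilon/2$-bad. Emptying a terminal divides the weight of a configuration by at most $\lambda$. Hence, by Proposition 1, the sum (3) over the wire, with any fixed spins at its free terminals, is at most
$$\max(1,\lambda)^2\,e^{(2L+1)(\Phi_n-c(\varepsilon/2))}.$$
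Now give the wire optimal blocks, all pointing in the chosen direction. By (13), the same sum becomes at least
$$e^{(2L+1)(\Phi_n-\delta_n)}\min_{y,y'}\xi^+(y)\xi^-(y').$$
By (19), this replacement does not decrease $g_G$. We may therefore assume that every wire has a selected $\varepsilon$-clean block consistent with $O$.

Apply (13) to the selected blocks, using $g_{H_n}\le\Phi_n$. The sum (3) is bounded by a product over stars whose arms have at most $2L$ blocks, with an extra factor $e^{\Phi_n+\delta'}$ per wire. By (14), the value of the star at $v$ is at most
$$\Psi_n(2L,\mathrm{in}(v))+2L\Delta\delta_n\le\Psi(\mathrm{in}(v))+2\delta'.$$
Together with (18), this proves (ii). □

### B.5 Hardness of the orientation problem

We use the following result [Berman and Karpinski, 1999, Alimonti and Kann, 2000]. For some $\epsilon_1>0$, it is NP-hard to estimate the maximum cut of a cubic graph to within $\epsilon_1$ times its number of vertices.

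**Lemma 8.** *Let $\kappa_0=\kappa_\Delta=0$ and $\kappa_1,\dots,\kappa_{\Delta-1}>0$. There is $\delta_0>0$ such that, on loopless $\Delta$-regular multigraphs with $m$ vertices, it is NP-hard to estimate the minimum cost within $\delta_0m$. It is also NP-hard to find an orientation whose cost is within $\delta_0m$ of the minimum.*

*Proof.* In the hexagonal lattice, give multiplicity $\Delta-2$ to the edges of one direction. This is a bipartite $\Delta$-regular multigraph. It has two orientations of zero cost, from black to white and from white to black, which we call its phases.

**Links.** Fix one of the other two directions. To *link* two copies of the lattice, delete edges $uv$ and $u'v'$ of this direction, with $u,u'$ black, and add $uu'$ and $vv'$. Consider the orientations that agree with prescribed phases outside a finite set.

If the phases are opposite, cost zero is attainable. If they are equal, it is not, since sources and sinks would form a proper two-coloring of the linked graph. Only finitely many cost values lie below any bound, so the minimum $\kappa_*>0$ is attained. It is the same for both choices of the common phase, by the half-turn exchanging $u$ and $v$.

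**Construction.** Given a cubic graph, take one large toroidal quotient of the lattice for each vertex. For each edge, link the two corresponding tori. The three links of each torus are placed far apart. The size of the tori depends only on $\Delta$ and $(\kappa_j)$.

A cut leaving $k$ edges uncut gives an orientation of cost $\kappa_*k$. Indeed, we choose the phases according to the cut and use an optimal finite modification at each uncut link.

**Decoding.** Take any orientation. Choose $m_0$ with $m_0\min_{0<j<\Delta}\kappa_j\ge6\max_j\kappa_j$. If a torus has more than $m_0$ mixed vertices, reorient its internal edges according to a phase. Only its six link endpoints can remain mixed, so the cost does not increase.

Delete the mixed vertices and the link endpoints. By the isoperimetric inequality on a two-dimensional torus, each torus retains a connected component containing all but $m_1$ of its vertices, where $m_1$ depends only on $m_0$. This component consists of sources and sinks, so it determines a phase. These phases define a cut of the cubic graph.

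Let $Y$ be the set of vertices outside the large components. For each link $e$, let $Y_e$ be the union of the components of the subgraph induced by $Y$ that meet its four endpoints. If the links are far enough apart, the sets $Y_e$ are disjoint, and each lies within distance $m_1$ of its link.

Every edge leaving $Y_e$ enters a large component, so it follows the phase of its torus. The orientation around $Y_e$ therefore extends, at no extra cost, to the two linked infinite lattices with these phases. Thus $Y_e$ contributes at least $\kappa_*$ whenever $e$ is uncut.

Consequently, the minimum cost is $\kappa_*$ times the minimum number of uncut edges. Moreover, any orientation $O$ yields in polynomial time a cut leaving at most $\mathrm{cost}(O)/\kappa_*$ edges uncut. The size of the construction is linear, so both claims follow. □

### B.6 Conclusion

Take $(\kappa_j)$ from Proposition 2 and $\delta_0$ from Lemma 8. Apply Proposition 2 with $\delta=\delta_0/4$. The integers $n,L$ are now constants, so $G=K[n,L]$ has $d=Cm$ vertices and can be built in polynomial time. Set $c=\delta/C$.

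The two assertions of Proposition 2 give
$$\big|\max g_G-\Omega m+\min_O\mathrm{cost}(O)\big|\le\delta m.$$
An estimate of $\max g_G$ within $cd=\delta m$, together with a fixed rational number within $\delta$ of $\Omega$, thus determines the minimum cost within $3\delta m$.

Likewise, if $g_G(\eta)\ge\max g_G-cd$, the orientation computed in Proposition 2(ii) has cost within $3\delta m$ of the minimum. By Lemma 8, both tasks of Theorem 2 are NP-hard. □
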